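# A Short Proof of the Oracle Properties for Varying Coefficient Models with Hierarchical Structure, under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li and Feng (2021) stated that a kernel estimator with an overlapped group Lasso penalty selects the true main effects and interactions of a varying coefficient model, and lies uniformly within $o_p(n^{-2/5})$ of the oracle estimator. We show that both statements are false as printed. With a bandwidth of order $n^{-1/5}$, they allow the tuning parameters of the null effects to be only slightly larger than $n^{2/5}$, whereas the correct threshold is $n^{11/10}$. We then prove both conclusions under the corrected rate, for a fixed number of predictors, a bounded nonnegative kernel and a nondegenerate design. The rate required for the nonzero effects is weaker than the printed one. The proof applies one convexity inequality twice and is centred at a kernel average of the true coefficients. It needs no Taylor expansion and no separate treatment of interactions.

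**Keywords:** varying coefficient model; hierarchical structure; group Lasso; selection consistency; oracle property

## 1. Introduction

In the varying coefficient (VC) model of Hastie and Tibshirani [1], the regression coefficients are functions of an index variable $U$. With pairwise interactions, the model reads

$$Y=\sum_{j=1}^d X_j\beta_j(U)+\sum_{1\le j<k\le d}X_jX_k\phi_{jk}(U)+\varepsilon. \tag{1}$$

It is called hierarchical if an interaction can be present only together with both of its main effects. The task is to find the nonzero functions and to estimate them as accurately as an oracle who knows which they are.

For VC models without interactions, Wang and Xia [2] joined local constant smoothing to an adaptive form of the group Lasso [3], and Hu and Xia [4] used a related method to detect constant coefficients. Li, Ke and Zhang [5] and Lee and Mammen [6] studied local linear methods in high dimensions. The use of overlapping groups to impose a hierarchy was developed by Zhao, Rocha and Yu [7], Radchenko and James [8], and Jenatton, Audibert and Bach [9].

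Li, Li and Feng [10] brought these two lines together for model (1). Their main result has two parts, selection consistency and a uniform oracle property. Their argument, the only one we know for this estimator, follows the scheme of [2,11]. It first seeks a convergence rate around the true coefficients, through Taylor expansions of multiple kernel integrals. It then examines the normal equations for the main effects and for three kinds of null interaction.

**The result of [10] cannot be proved as printed.** Section 4 gives a counterexample to both parts. We prove the same conclusions after correcting the rate of the null tuning parameters and adding a nondegeneracy condition on the kernel and design (C7 below). The counterexample satisfies C7, and it shows that the corrected exponent cannot be lowered.

Two steps make the proof short.

1. A single inequality compares the estimator with any matrix supported on the true model. One choice of this matrix gives the convergence rate. A second choice removes all null effects at once, without subgradients or case distinctions.
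2. The rate is measured from a kernel average of the true coefficients. Null functions stay null under averaging, and the first-order bias cancels identically, even at the boundary. Lipschitz bounds therefore replace all Taylor expansions.

The tools have precedents. The inequality is a form of the basic inequality for the Lasso [12]. Meier and Bühlmann [13] used a smoothed target for time-course regression with a common design matrix. Truncation followed by an exponential bound is the usual route to uniform convergence of kernel averages [14]. As we recall it, the exponent $11/10$ already occurs in [2], and we claim no novelty for it. Beyond elementary probability, the only result we quote is Bernstein's inequality.

Section 2 defines the estimator, and Section 3 states the conditions and theorems. Section 4 presents the counterexample and discusses adaptive tuning. Section 5 concludes, and Appendix A contains the proofs.

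## 2. Modeling and Estimation

Let $(Y_i,X_i,U_i)$, $1\le i\le n$, be independent copies of $(Y,X,U)$ from (1), with $d$ fixed and $U\in[0,1]$. As in [10], $\mathrm E(\varepsilon\mid X,U)=0$ and $\mathrm E(\varepsilon^2\mid X,U)=\sigma^2(U)$. Collect the $p=d(d+1)/2$ regressors $X_j$ and $X_jX_k$ in a vector $W$, and their coefficients in $\alpha$. Then

$$Y=W^\tau\alpha(U)+\varepsilon,$$

where $\tau$ denotes transposition. Put

$$\mathcal M=\{j:\beta_j\not\equiv0\},\qquad \mathcal I=\{(j,k):\phi_{jk}\not\equiv0\},\qquad \mathcal S=\mathcal M\cup\mathcal I.$$

We assume the hierarchy throughout: $(j,k)\in\mathcal I$ implies $j,k\in\mathcal M$.

For an $n\times p$ matrix $A$, let $A(t)$ be its $t$th row, written as a column vector, and let $A_g$ be the submatrix with columns in $g$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The true coefficient matrix $\Lambda$ has rows $\Lambda(t)=\alpha(U_t)$.

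With $K_h(s)=K(s/h)/h$, the local least squares criterion is

$$Q(A)=\sum_{t=1}^n\sum_{i=1}^n\{Y_i-W_i^\tau A(t)\}^2K_h(U_t-U_i).$$

Its gradient has rows

$$\nabla Q(A)(t)=2n\{\Sigma_tA(t)-r_t\}, \tag{2}$$

where

$$\Sigma_t=\frac1n\sum_{i=1}^nK_h(U_t-U_i)W_iW_i^\tau,\qquad r_t=\frac1n\sum_{i=1}^nK_h(U_t-U_i)W_iY_i.$$

The penalty uses $p$ groups of coordinates. For each $j$, one group consists of $j$ and all pairs containing $j$, and has tuning parameter $\lambda_j^1$. Each pair $(j,k)$ also forms a group by itself, with parameter $\lambda_{jk}^2$. Writing $\lambda_g\ge0$ for the parameter of group $g$, the estimator in Equation (5) of [10] is

$$\widehat\Lambda=\arg\min_AQ_\lambda(A),\qquad Q_\lambda(A)=Q(A)+\sum_g\lambda_g\|A_g\|. \tag{3}$$

The $\lambda_g$ may depend on the data. Let $\widehat{\mathcal M}$ and $\widehat{\mathcal I}$ index the nonzero main effect and interaction columns of $\widehat\Lambda$, and put $\widehat\alpha_{\mathcal S}(U_t)=\widehat\Lambda_{\mathcal S}(t)$. The unpenalized estimator and the oracle estimator are

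$$\widetilde\Lambda(t)=\Sigma_t^{-1}r_t,\qquad \alpha^{\rm or}(U_t)=\Sigma_{t,\mathcal{SS}}^{-1}\,r_{t,\mathcal S}.$$

The latter is denoted by $\widetilde\alpha_{\mathcal S}(U_t)$ in [10]. By Lemmas A1 and A2, all three estimators are uniquely defined with probability tending to one.

## 3. Theoretical Properties

Call a group *active* if it meets $\mathcal S$, and *null* otherwise. By the hierarchy, the group of $j$ is null exactly when $j\notin\mathcal M$. Hence **the union of the null groups is $\mathcal S^c$**, and this is all we use about the hierarchy. The quantities $a_n$ and $b_n$ of [10] are

$$a_n=\max_{g\text{ active}}\lambda_g,\qquad b_n=\min_{g\text{ null}}\lambda_g,$$

with the conventions $\max\emptyset=0$, $\min\emptyset=\infty$ and $\infty\cdot0=0$.

The conditions of [10] are as follows, with smoothness understood on $[0,1]$.

- **C1.** $X$ and $\varepsilon$ are independent.
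- **C2.** $\mathrm E\|W\|^q<\infty$ for some $q\ge2$.
- **C3.** $U$ has a twice differentiable density $f$.
- **C4.** $\Omega(u)=\mathrm E(WW^\tau\mid U=u)$ is twice differentiable, and $\mathrm E(\|W\|^4\mid U=u)$ and $\sigma^2(u)$ are bounded.
- **C5.** $K$ is symmetric with integral one, and $s^2K(s)$, $K^2(s)$ and $s^2K^2(s)$ are integrable.
- **C6.** $\alpha$ is twice continuously differentiable.

We add one condition.

- **C7.** $K$ is bounded and nonnegative. For every $u\in[0,1]$, $f(u)>0$ and $\Omega(u)$ is nonsingular.

Some condition of this kind is unavoidable. For example, C1–C6 allow two identical active predictors, and then the oracle estimator does not exist. The proofs in [10] also rely on a uniform lower bound for the eigenvalues of $\Sigma_t$, which we derive from C7.

The hypothesis printed in [10] is $h\propto n^{-1/5}$ together with

$$(nh)^{-1/2}a_n\to0,\qquad (nh)^{-1/2}b_n\to\infty. \tag{4}$$

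We replace (4) by

$$n^{-11/10}a_n\to0,\qquad n^{-11/10}b_n\to\infty\qquad\text{in probability}. \tag{5}$$

This asks less of $a_n$ and more of $b_n$. Equivalently, the rates (4) become the right ones if the loss $Q$ in (3) is multiplied by $h/\sqrt n$.

**Theorem 1.** *Assume C1–C7, $h\propto n^{-1/5}$ and (5). Then $P(\widehat{\mathcal M}=\mathcal M)\to1$ and $P(\widehat{\mathcal I}=\mathcal I)\to1$.*

The second theorem gives the oracle property with an explicit bound.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a constant $C$ such that, with probability tending to one,*

$$\max_{1\le t\le n}\|\widehat\alpha_{\mathcal S}(U_t)-\alpha^{\rm or}(U_t)\|\le Ca_nn^{-3/2}.$$

*In particular, the left side is $o_p(n^{-2/5})$.*

The proofs do not use C1 or C2. Of the smoothness assumptions, they use only that $f$ is continuous and that $\Omega$ and $\alpha$ are Lipschitz.

## 4. Counterexample and Choice of Tuning Parameters

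### 4.1. Failure of the Printed Rates

With Gaussian errors, a penalty of smaller order than $n^{11/10}$ is too weak to remove any effect.

**Proposition 1.** *Assume C1–C7 and $h\propto n^{-1/5}$. Let $X$, $U$ and $\varepsilon\sim N(0,1)$ be mutually independent, and suppose that the constant matrix $\Omega$ has $\Omega_{kl}\ne0$ for some $k\in\mathcal S$ and $l\notin\mathcal S$. If $\max_g\lambda_g=o_p(n^{11/10})$, then:*

1. *with probability tending to one, no column of $\widehat\Lambda$ is zero;*
2. *$\max_t\|\widehat\alpha_{\mathcal S}(U_t)-\alpha^{\rm or}(U_t)\|$ is not $o_p(n^{-2/5})$.*

For a concrete case, take $d=2$ and $Y=UX_1+\varepsilon$. Let $(X_1,X_2)$ be standard bivariate normal with correlation $1/2$, let $U$ be uniform on $[0,1]$, and let $\varepsilon$ be standard normal, these three being independent. Take $K=\frac12\mathbf 1_{[-1,1]}$ and $h=n^{-1/5}$. Then

$$\Omega=\begin{pmatrix}1&1/2&0\\1/2&1&0\\0&0&3/2\end{pmatrix},\qquad \mathcal M=\{1\},\qquad\mathcal I=\emptyset,$$

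and C1–C7 hold. The choice $\lambda_1^1=1$, $\lambda_2^1=\lambda_{12}^2=n$ satisfies (4). By Proposition 1, both $P(\widehat{\mathcal M}=\mathcal M)$ and $P(\widehat{\mathcal I}=\mathcal I)$ tend to zero, and the oracle property fails. The same happens with null parameters $n^\gamma$ for any $\gamma<11/10$, so the exponent for $b_n$ in (5) is sharp.

### 4.2. Adaptive Tuning Parameters

The choice recommended in [10] is $\lambda_g=\lambda_0\sqrt n/\|\widetilde\Lambda_g\|$. A zero denominator is read as the constraint $A_g=0$, which does not affect the proofs.

Assume C1–C7 and $h\propto n^{-1/5}$, and apply (A5) and (A6) below with no penalty. They give $\|\widetilde\Lambda_g\|=O_p(n^{1/10})$ for null groups and $\|\widetilde\Lambda_g\|^{-1}=O_p(n^{-1/2})$ for active groups. Thus $a_n=O_p(\lambda_0)$ and $1/b_n=O_p(n^{-2/5}/\lambda_0)$. Theorems 1 and 2 therefore apply whenever

$$n^{-7/10}\lambda_0\to\infty,\qquad n^{-11/10}\lambda_0\to0.$$

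## 5. Conclusions and Future Works

Under C1–C7, with $h\propto n^{-1/5}$ and the rates (5), the estimator (3) selects the true hierarchical model and has the uniform oracle property. Under the printed rates (4), both conclusions can fail. Our results concern the exact minimizer with $d$ fixed. We have not studied a growing number of predictors, or whether the BIC choice of $\lambda_0$ in [10] selects consistently.

## Appendix A

We prove three lemmas, then the theorems and the proposition. Throughout, C1–C7 hold, $h\propto n^{-1/5}$ and $n$ is large. Positive constants $c,C$ may change from line to line and do not depend on $n$, $t$ or $u$.

By compactness, $f$ and the eigenvalues of $\Omega$ lie in $[c,C]$, and $\alpha$ and $\Omega$ are bounded and Lipschitz. By C4,

$$\mathrm E(\|W\|^4+\|W\varepsilon\|^2\mid U)\le C. \tag{A1}$$

Put $m(u)=\mathrm EK_h(u-U)$. A change of variables gives, for $u\in[0,1]$ and $k=1,2$,

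$$c\le m(u)\le C,\qquad \mathrm E\{K_h(u-U)|U-u|^k\}\le Ch^k,\qquad \mathrm EK_h^2(u-U)\le C/h. \tag{A2}$$

For the lower bound, note that $[0,1]$ contains an interval of length $1/2$ with endpoint $u$, and that $\int_0^{1/(2h)}K\to1/2$.

For $\kappa>0$, let $E_n$ be the event that, for every $t$, the eigenvalues of $\Sigma_t$ lie in $[\kappa,1/\kappa]$ and $\|r_t\|\le1/\kappa$.

**Lemma A1.** *On $E_n$, the minimizer $\widehat\Lambda$ exists and is unique, and every matrix $B$ with $B_{\mathcal S^c}=0$ satisfies*

$$n\kappa\|\widehat\Lambda-B\|^2+b_n\|\widehat\Lambda_{\mathcal S^c}\|\le\big(\|\nabla Q(B)\|+pa_n\big)\|\widehat\Lambda-B\|. \tag{A3}$$

**Proof.** On $E_n$, $Q_\lambda$ is strongly convex, which gives existence and uniqueness. Put $\Delta=\widehat\Lambda-B$. Since $Q$ is quadratic,

$$Q(\widehat\Lambda)-Q(B)=\langle\nabla Q(B),\Delta\rangle+n\sum_t\Delta(t)^\tau\Sigma_t\Delta(t)\ge n\kappa\|\Delta\|^2-\|\nabla Q(B)\|\,\|\Delta\|.$$

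On passing from $B$ to $\widehat\Lambda$, the penalty of each active group falls by at most $a_n\|\Delta\|$. The null groups vanish at $B$ and cover $\mathcal S^c$, so their total penalty rises by at least $b_n\|\widehat\Lambda_{\mathcal S^c}\|$. Now use $Q_\lambda(\widehat\Lambda)\le Q_\lambda(B)$. □

The next lemma uses Bernstein's inequality [15, Chapter 2]: if $Z_i$ are independent and centred, with $|Z_i|\le M$ and $\sum_i\mathrm EZ_i^2\le v$, then for $x>0$,

$$P\Big(\Big|\sum_iZ_i\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2v+2Mx/3}\Big).$$

**Lemma A2.** *For some fixed $\kappa>0$, $P(E_n)\to1$.*

**Proof.** Let $V$ be an entry of $WW^\tau$ or $WY$. Then $\mathrm E(V^2\mid U)\le C$ by (A1). With $\mu(u)=\mathrm E\{K_h(u-U)V\}$, we claim that

$$\max_t\Big|\frac1n\sum_iK_h(U_t-U_i)V_i-\mu(U_t)\Big|=o_p(1). \tag{A4}$$

Replace $V$ by $V\mathbf 1(|V|\le\sqrt n)$. This alters the sample with probability at most $nP(V^2>n)\to0$, and it alters $\mu$ by at most $C/\sqrt n$. After truncation, the term $i=t$ contributes at most $C/(h\sqrt n)\to0$ to the average.

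Given $U_t$, the other $n-1$ summands are independent. They have the bounded mean $\mu(U_t)$, absolute value at most $C\sqrt n/h$, and variance at most $C/h$. Fix $\eta>0$. By Bernstein's inequality, their centred sum exceeds $n\eta$ in absolute value with probability at most $2\exp(-c_\eta h\sqrt n)$. Since $h\sqrt n\propto n^{3/10}$, a union bound over $t$ proves (A4).

By (A1) and (A2), the matrix $\mathrm E\{K_h(u-U)\Omega(U)\}$ has eigenvalues in $[c,C]$, and $\mathrm E\{K_h(u-U)WY\}$ is bounded. The lemma follows. □

We now introduce the kernel average of the true coefficients,

$$\bar\alpha(u)=\frac{\mathrm E\{K_h(u-U)\alpha(U)\}}{m(u)},\qquad \bar\Lambda(t)=\bar\alpha(U_t).$$

Clearly $\bar\Lambda_{\mathcal S^c}=0$, and (A2) gives $\|\bar\alpha(u)-\alpha(u)\|\le Ch$.

**Lemma A3.** $\|\nabla Q(\bar\Lambda)\|=O_p(n^{11/10})$.

**Proof.** Row $t$ of the gradient is $-2\sum_i\xi_i(U_t)$, where

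$$\xi_i(u)=K_h(u-U_i)W_i\{Y_i-W_i^\tau\bar\alpha(u)\}.$$

We have $\mathrm E\xi_i(u)=\mathrm E[K_h(u-U)\Omega(U)\{\alpha(U)-\bar\alpha(u)\}]$. By the definition of $\bar\alpha$, this expression vanishes when $\Omega(U)$ is replaced by $\Omega(u)$. Therefore

$$\mathrm E\xi_i(u)=\mathrm E\big[K_h(u-U)\{\Omega(U)-\Omega(u)\}\{\alpha(U)-\bar\alpha(u)\}\big].$$

The two factors in braces have norms at most $C|U-u|$ and $C(|U-u|+h)$. Hence $\|\mathrm E\xi_i(u)\|\le Ch^2$ by (A2).

Also, (A1) and (A2) give $\mathrm E\|\xi_i(u)\|^2\le C/h$ and $\mathrm E\|\xi_t(U_t)\|^2\le C/h^2$. The terms with $i\ne t$ are independent given $U_t$, so

$$\mathrm E\|\nabla Q(\bar\Lambda)\|^2\le Cn\big(h^{-2}+n/h+n^2h^4\big)=O(n^{11/5}).$$

Markov's inequality finishes the proof. □

**Proof of Theorem 1.** By Lemma A2, we may work on $E_n$. First take $B=\bar\Lambda$ in (A3). Lemma A3 and the condition on $a_n$ give

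$$\|\widehat\Lambda-\bar\Lambda\|\le\frac{\|\nabla Q(\bar\Lambda)\|+pa_n}{n\kappa}=O_p(n^{1/10}). \tag{A5}$$

Since $\|\bar\Lambda-\Lambda\|\le Ch\sqrt n$, it follows that $\|\widehat\Lambda-\Lambda\|=o_p(\sqrt n)$. For $l\in\mathcal S$, the law of large numbers gives $\|\Lambda_l\|^2/n\to\mathrm E\alpha_l^2(U)>0$. Thus, with probability tending to one,

$$\|\widehat\Lambda_l\|\ge c\sqrt n\qquad\text{for all }l\in\mathcal S. \tag{A6}$$

No condition on $b_n$ has been used so far.

Next let $B$ be $\widehat\Lambda$ with its columns in $\mathcal S^c$ set to zero. Then $\|B-\bar\Lambda\|\le\|\widehat\Lambda-\bar\Lambda\|$, so (2) and (A5) give

$$\|\nabla Q(B)\|\le\|\nabla Q(\bar\Lambda)\|+\frac{2n}{\kappa}\|\widehat\Lambda-\bar\Lambda\|=O_p(n^{11/10}).$$

Since $\|\widehat\Lambda-B\|=\|\widehat\Lambda_{\mathcal S^c}\|$, inequality (A3) yields

$$\big(b_n-\|\nabla Q(B)\|-pa_n\big)\|\widehat\Lambda_{\mathcal S^c}\|\le0.$$

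By (5), the first factor is positive with probability tending to one, and then $\widehat\Lambda_{\mathcal S^c}=0$. Together with (A6), this proves both assertions. □

**Proof of Theorem 2.** Work on the event that $E_n$, (A6) and $\widehat\Lambda_{\mathcal S^c}=0$ all hold. Its probability tends to one. Every active group then has norm at least $c\sqrt n$, so $Q_\lambda$ is differentiable at $\widehat\Lambda$ in the columns $\mathcal S$. Setting these derivatives to zero gives, for every $t$,

$$(\Sigma_{t,\mathcal{SS}}+D)\,\widehat\alpha_{\mathcal S}(U_t)=r_{t,\mathcal S}=\Sigma_{t,\mathcal{SS}}\,\alpha^{\rm or}(U_t),$$

where $D$ is diagonal with

$$0\le D_{ll}=\frac1{2n}\sum_{g\ni l}\frac{\lambda_g}{\|\widehat\Lambda_g\|}\le Ca_nn^{-3/2}.$$

Consequently,

$$\alpha^{\rm or}(U_t)-\widehat\alpha_{\mathcal S}(U_t)=\Sigma_{t,\mathcal{SS}}^{-1}\,D\,(\Sigma_{t,\mathcal{SS}}+D)^{-1}r_{t,\mathcal S}.$$

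Both inverses have operator norm at most $1/\kappa$, and $\|r_t\|\le1/\kappa$. The right side therefore has norm at most $Ca_nn^{-3/2}$ for all $t$. □

**Proof of Proposition 1.** Repeat the proof of Lemma A1 with $B=\widetilde\Lambda$, bounding the fall in each group penalty by $\lambda_g\|\Delta\|$. Since $\nabla Q(\widetilde\Lambda)=0$, we obtain on $E_n$

$$\|\widehat\Lambda-\widetilde\Lambda\|\le\frac{p\max_g\lambda_g}{n\kappa}=o_p(n^{1/10}). \tag{A7}$$

We show that the noise in $\widetilde\Lambda$ is larger than this.

Put $\nu=\int K^2$, and define $\Sigma_t^*$ like $\Sigma_t$ with the kernel $K^2/\nu$, which also satisfies C5 and C7. Let $F_n$ be the event that, for every $t$, the eigenvalues of $\Sigma_t$ and $\Sigma_t^*$ lie in $[c,C]$ and $|(\Sigma_t)_{kl}|\ge c$. This event depends only on the design $(X_i,U_i)_{i\le n}$. For suitable constants, $P(F_n)\to1$ by Lemma A2 and by (A4) with $\mu(u)=m(u)\Omega_{kl}$.

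Given a design in $F_n$, the vector $\widetilde\Lambda(t)$ is Gaussian with covariance

$$\frac{\nu}{nh}\,\Sigma_t^{-1}\Sigma_t^*\Sigma_t^{-1},$$

whose eigenvalues are at least $cn^{-4/5}$. Let $v_t$ be vectors depending only on the design, with $\|v_t\|\ge c$ on $F_n$, and put

$$T=\Big(\sum_t\{v_t^\tau\widetilde\Lambda(t)\}^2\Big)^{1/2}.$$

Fix $\eta>0$. By the bound on the Gaussian density, each inequality $|v_t^\tau\widetilde\Lambda(t)|\le\eta n^{-2/5}$ has conditional probability at most $C\eta$. If $T\le\eta n^{1/10}/2$, at least $n/2$ of these inequalities hold. Markov's inequality, applied to their number, gives

$$P(T\le\eta n^{1/10}/2)\le2C\eta+o(1), \tag{A8}$$

where $C$ does not depend on $\eta$.

For part 1, take all $v_t$ equal to one coordinate vector. Then $T$ is the norm of a column of $\widetilde\Lambda$. By (A7) and (A8), with $\eta$ arbitrarily small, the same column of $\widehat\Lambda$ is nonzero with probability tending to one.

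For part 2, let $v_t$ be row $k$ of $\Sigma_t$ with its entries in $\mathcal S$ set to zero. On $F_n$ we have $\|v_t\|\ge|(\Sigma_t)_{kl}|\ge c$. Subtracting the $k$th normal equations of the unpenalized and oracle estimators gives

$$v_t^\tau\widetilde\Lambda(t)=\Sigma_{t,k\mathcal S}\{\alpha^{\rm or}(U_t)-\widetilde\Lambda_{\mathcal S}(t)\}.$$

Hence, on $F_n$,

$$T\le C\|\widehat\Lambda-\widetilde\Lambda\|+C\sqrt n\,\max_t\|\widehat\alpha_{\mathcal S}(U_t)-\alpha^{\rm or}(U_t)\|.$$

If the maximum were $o_p(n^{-2/5})$, then (A7) would give $T=o_p(n^{1/10})$, contradicting (A8). □

**Remark A1.** The matrix $\bar\Lambda$ in (A5) cannot be replaced by $\Lambda$. In the example of Section 4.1, $\bar\alpha_1(u)-\alpha_1(u)=(h-u)/2$ for $0\le u\le h$. With probability tending to one, at least $nh/4$ sample points lie in $[0,h/2]$, and then $\|\bar\Lambda-\Lambda\|^2\ge nh^3/64$. By (A5), $n^{-1}\|\widehat\Lambda-\Lambda\|^2\ge cn^{-3/5}$ with probability tending to one, however large $b_n$ is. The rate $O_p(n^{-4/5})$ asserted in Lemma A1 of [10] therefore fails because of boundary bias, and correcting the tuning rates alone would not repair that proof.
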